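# THE LIMITS OF RETROSPECTIVE READOUT FOR NOISY CHAIN OF THOUGHT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under token noise, a chain of thought (CoT) with direct readout delivers the $n$-bit answer of Nested Logical Filtering with exponentially small probability. This bound leaves out parsers that select the answer after seeing the whole transcript. We prove a lower bound for every fixed *polyregular* parser, a class that includes last-marker extraction, two-way finite-state transducers, and their compositions. We assume only that every token has conditional probability at least a positive constant. For large $n$ and all but an exponentially small fraction of answers, a generator of expected length $T$ then succeeds with probability at most $(1+T)e^{-\Omega(n)}$. The generator may know the answer, observe its errors, and choose when to stop.

We also determine how fast a two-way parser must grow to escape the bound. Under symmetric substitution at a fixed rate in $(0,1/2)$, reliable delivery at polynomial length takes $\Theta(\log\log n)$ states. With a small enough multiple of $\log\log n$ states, $\exp(n^{1-o(1)})$ tokens are necessary. For each $\gamma>0$, a large enough multiple makes $n^{1+\gamma}$ tokens sufficient.

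## 1 INTRODUCTION

A model that sees its own mistake can try to correct it. For example, after marking which employees pass a filter, it might write "discard the previous line" and try again. Whether this helps depends on the program that extracts the answer. The program must interpret the correction, and the correction may itself be corrupted.

Anonymous (2027), which we call the *source paper*, studies answer delivery for Nested Logical Filtering (NLF), whose output has one bit per table row. Its Theorem 4.4 bounds success by $e^{-\Omega(n)}$ for *direct readout*, where each answer token is designated before it is observed and decoded separately. Its Proposition E.5 escapes the bound through majority votes over $\Theta(\log n)$ repetitions. Retrospective selection, including the ordinary last-marker parser, is explicitly left uncovered. Its Open Problem G.4 asks whether robust delivery always needs external aggregation or verification.

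We first show that no fixed finite-state parser suffices at subexponential length (Section 3.1). The parser may reread the transcript, move in both directions, and use nested loops over positions. The result also weakens the noise assumption: errors need not be independent or symmetric, provided every token retains a probability bounded away from zero. This settles the version of Open Problem G.4 in which a readout without unbounded aggregation means a polyregular one.

We then let the parser depend on $n$ (Section 3.2). For deterministic two-way transducers under the source paper's channel, the threshold is $\Theta(\log\log n)$ states, or $\log\log\log n+O(1)$ bits of control memory. A constant-factor change in the number of states takes the required length from nearly exponential to nearly linear.

**Relation to prior work.** The closest results are the two from the source paper above. Hellman & Cover (1970) established error floors for finite-memory tests that read their observations once, and Misra & Weissman (2012) studied rates of sequential finite-state codes with feedback. Gupta et al. (2024) proved an $\Omega(n^2/s)$ length bound for highly reliable one-pass decoders with $s\ge\log n$ bits of memory, under adversarial errors and without feedback. With rereading, constant-rate codes can be decoded in logarithmic space (Guruswami & Kabanets, 2008). We know of no earlier length bound for two-way or polyregular decoders with feedback. In these models, later tokens can change the meaning of earlier ones, so an error need not be final when it occurs.

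Our proofs use crossing arguments (Shepherdson, 1959; Vardi, 1989) and minimal ideals of finite semigroups (Clifford & Preston, 1961). Related analyses concern two-way transducers on normal words (Carton & Heiber, 2015) and growth rates of polyregular functions (Bojańczyk, 2022). Our construction combines retransmission with feedback, as in Yamamoto & Itoh (1979), with the known ability of small two-way automata to check very long words (Dobronravov et al., 2019). Proofs follow the references.

## 2 PROBLEM AND SETTING

NLF evaluates a Boolean query on each of $n$ rows and returns the decisions $y\in\{0,1\}^n$. Every $y$ occurs, since the query can test a single Boolean column. Filling that column with fair bits makes $y$ uniform, as in Definition D.1 of the source paper. Like that paper's noise theorem, we place no computational restriction on the generator, so it may know $y$. The readout sees only the transcript. The vocabulary $\Sigma$ is fixed, $|\Sigma|\ge2$, and $\log$ has base two.

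**Definition 2.1 (Spread generation).** Let $p>0$. A *$p$-spread generator* is a sequence of tokens $R_1,R_2,\ldots$ adapted to a filtration $(\mathcal F_t)$, together with a stopping time $\tau$ of finite mean, such that

$$\Pr[R_t=\sigma\mid\mathcal F_{t-1}]\ge p\qquad\text{for all }t\ge1,\ \sigma\in\Sigma.$$

Its transcript is $R_{1:\tau}$. A process defined only up to $\tau$ is extended by independent uniform tokens.

This is the unpredictability condition of Santha & Vazirani (1986). The source paper's channel $\mathcal N_\varepsilon$, for $0<\varepsilon\le1/2$, replaces the intended token by a uniformly chosen different token with probability $\varepsilon$ and feeds the result back. Every generator using it is $p$-spread with $p=\varepsilon/(|\Sigma|-1)$. Untruncated softmax sampling with uniformly bounded logits and a fixed positive temperature is also spread.

**Definition 2.2 (Two-way reader).** A *$K$-state two-way reader* is a deterministic automaton with one head on the read-only tape $\vdash w\dashv$, starting at $\vdash$. Given its state and the scanned symbol, it either halts or takes a step. A step prints a possibly empty binary word, updates the state, and moves one cell left or right. The answer is the concatenation of the printed words, or $\perp$ if the reader leaves the tape or never halts.

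**Definition 2.3 (Polyregular readout; Bojańczyk, 2018).** A function $g:\Sigma^*\to\{0,1\}^*$ is *polyregular* if it is computed by a program with nested forward and backward loops over input positions, Boolean variables, tests of the letters and order of positions, and print instructions.

Polyregular functions are closed under composition. They coincide with the functions of transducers with nested pebbles and with string-to-string monadic second-order (MSO) interpretations (Bojańczyk, 2018; Bojańczyk et al., 2019). Examples include extracting the text after the last marker, deleting lines followed by a cancellation mark, and decoding any block code of fixed length.

**Definition 2.4 (Decay rate).** Fix $p$. A readout $g$ has *decay rate* $c>0$ if, for every $n\ge1/c$, there is a set $Y_n\subseteq\{0,1\}^n$ of density at least $1-e^{-cn}$ such that

$$\Pr[g(R_{1:\tau})=y]\le(1+\mathbb E\tau)\,e^{-cn}$$

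for every $y\in Y_n$ and every $p$-spread generator.

If $y$ is uniform and the generator depends on $y$, averaging gives

$$\Pr[\text{exact answer}]\le(2+\mathbb E\tau)\,e^{-cn}.\tag{1}$$

An exceptional set is unavoidable. A reader that prints $0$ for each token receives $0^n$ without error.

## 3 READOUT LANDSCAPE

| Readout | Tokens for reliable delivery | Reference |
|---|---|---|
| Direct readout | No length suffices | Source, Theorem 4.4 |
| Any fixed polyregular function | At least $e^{\Omega(n)}$ | Theorem 3.1 |
| A fixed last-marker parser | At most $e^{O(n)}$ | Proposition 3.2 |
| Two-way, at most $a\log\log n$ states | At least $\exp(n^{1-o(1)})$ | Corollary 3.5 |
| Two-way, $O_\gamma(\log\log n)$ states | At most $n^{1+\gamma}$ | Theorem 3.4 |
| Majority over $\Theta(\log n)$ repetitions | $O(n\log n)$ | Source, Proposition E.5 |

Table 1: Expected length for success at least $2/3$ on a uniform $n$-bit answer under $\mathcal N_\varepsilon$, for fixed $0<\varepsilon<1/2$ and large $n$. The constant $a>0$ depends on the channel.

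### 3.1 THE BARRIER FOR FIXED PARSERS

**Theorem 3.1 (Polyregular barrier).** *For every $p>0$, every polyregular readout has a positive decay rate.*

The proof finds a fixed word $v$ that noise inserts at a constant rate. Between the first and last occurrences of $vv$, the parser has three possible behaviors. It may retain only boundedly much information, leaving the two ends of the transcript to carry the answer. It may print quadratically many symbols, which is too many. Or part of its output may be produced by a sweep whose progress can be followed as the transcript is generated. In that case, every further run of copies of $v$ forces a repetition at an already determined place in the output. A typical answer has too few such places. Appendices A and C give the argument.

The factor $\mathbb E\tau$ arises from waiting for a long final stretch without $vv$. Such waiting can succeed.

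**Proposition 3.2 (Exponential length suffices).** *Under $\mathcal N_\varepsilon$, one fixed two-way last-marker reader allows every $n$-bit answer to be delivered with probability one and expected length $(2n+2)(1-\varepsilon)^{-(2n+2)}$.*

Thus, up to the constant in the exponent, no fixed polyregular correction convention improves on rewriting the entire answer until one copy is clean.

### 3.2 THE STATE THRESHOLD

For two-way readers, we can make the word $v$ only singly exponential in the number of states (Appendix B).

**Theorem 3.3 (Quantitative barrier).** *For every $p>0$ there is a constant $C$ such that every $K$-state two-way reader has decay rate $2^{-2^{CK}}$.*

The double exponential is necessary. A reader can use verified parts of the transcript as its counter, which lets $K$ states check a codeword of length $2^{\Omega(K)}$.

**Theorem 3.4 (Small reliable readers).** *Fix $0<\varepsilon<1/2$ and the channel $\mathcal N_\varepsilon$.*

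*(a) For every $\gamma>0$ and all large $n$, some two-way reader with $O_{\varepsilon,\gamma}(\log\log n)$ states allows every $n$-bit answer to be delivered with probability at least $1-1/n$. The transcript has a fixed length of at most $n^{1+\gamma}$.*

*(b) For all large $K$, some reader with at most $K$ states allows every $n$-bit answer, for every $n\ge1$, to be delivered with probability at least $\exp(-n\,2^{-2^{\Omega(K)}})$ and expected length $O_K(n)$.*

Part (a) needs no noiseless stopping decision, although the lower bounds allow one.

**Corollary 3.5 (State threshold).** *Fix $0<\varepsilon<1/2$. There is $a>0$ such that, under $\mathcal N_\varepsilon$, success $2/3$ on a uniform answer with a two-way reader of at most $a\log\log n$ states requires expected length $\exp(n^{1-o(1)})$. For every fixed $\gamma>0$, the least number of states permitting that success within $n^{1+\gamma}$ tokens is $\Theta(\log\log n)$.*

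*Proof.* Take $a=1/(2C)$. The rate in Theorem 3.3 is then at least $2^{-\sqrt{\log n}}$. Apply (1) for the lower bound and Theorem 3.4(a) for the upper bound. □

## 4 CONCLUSION

For typical answers and subexponential transcripts, exponential failure under token noise does not depend on designating answer positions in advance. It persists for every fixed polyregular parser, even when the generator sees and responds to every error. The amount of growth needed to escape it is nevertheless very small. For two-way readers under symmetric substitution, it is $\Theta(\log\log n)$ states.

## REFERENCES

Anonymous. Expressive power of Transformers for nested logical filtering in table reasoning. Submission to ICLR, 2027.

Mikołaj Bojańczyk. Polyregular functions. arXiv:1810.08760, 2018.

Mikołaj Bojańczyk. On the growth rate of polyregular functions. arXiv:2212.11631, 2022.

Mikołaj Bojańczyk, Sandra Kiefer, and Nathan Lhote. String-to-string interpretations with polynomial-size output. In *ICALP*, 2019. arXiv:1905.13190.

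Olivier Carton and Pablo Ariel Heiber. Normality and two-way automata. *Information and Computation*, 241, 2015.

A. H. Clifford and G. B. Preston. *The Algebraic Theory of Semigroups*, Volume I. American Mathematical Society, 1961.

Egor Dobronravov, Nikita Dobronravov, and Alexander Okhotin. On the length of shortest strings accepted by two-way finite automata. In *Developments in Language Theory*, 2019.

Solomon W. Golomb. *Shift Register Sequences*. Holden-Day, 1967.

Meghal Gupta, Venkatesan Guruswami, and Mihir Singhal. Tight bounds for stream decodable error-correcting codes. arXiv:2407.06446, 2024.

Venkatesan Guruswami and Valentine Kabanets. Hardness amplification via space-efficient direct products. *Computational Complexity*, 17, 2008.

Martin E. Hellman and Thomas M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41, 1970.

Vinith Misra and Tsachy Weissman. The porosity of additive noise sequences. arXiv:1205.6974, 2012.

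Miklos Santha and Umesh V. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33, 1986.

J. C. Shepherdson. The reduction of two-way automata to one-way automata. *IBM Journal of Research and Development*, 3, 1959.

Moshe Y. Vardi. A note on the reduction of two-way automata to one-way automata. *Information Processing Letters*, 30, 1989.

Hirosuke Yamamoto and Kohji Itoh. Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Transactions on Information Theory*, 25, 1979.

## APPENDIX

Appendix A isolates a deterministic property of readouts and shows that it implies exponential decay. Appendices B and C establish this property for two-way and polyregular readouts. Appendix D gives the constructions, and Appendix E discusses limitations. Auxiliary notation is local to each appendix.

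## A FROM TRACKS TO EXPONENTIAL DECAY

### A.1 TRACKABLE READOUTS

The *cuts* of a word $y$ are its boundaries $0,\ldots,|y|$. A word is *adjacent* to a cut if it has an occurrence in $y$ that begins or ends there.

Fix a nonempty word $v\in\Sigma^*$. A *track* is a pair $(P,Z)$, where $P:\Sigma^*\to\mathbb Z$ and $Z$ is a finite set of nonempty binary words. A factorization $w=\alpha x\beta$ *follows* the track if there is a cut $a$ of $g(w)$ such that:

- **(T1)** If prefixes $x_1,x_2$ of $x$ both end in $vv$ and $|x_2|\ge|x_1|+2|v|$, then $P(x_1)\ne P(x_2)$.
- **(T2)** If $x_1$ ends in $vv$ and $x_1v^\ell$ is a prefix of $x$, where $\ell\ge1$, then $z^\ell$ is adjacent to the cut $a+P(x_1)$ of $g(w)$ for some $z\in Z$.

**Definition A.1.** Let $D\ge2$. A readout $g$ is *$(v,D)$-trackable* if, for every $L\ge1$, there are lists of at most $D^L$ binary words and at most $D^L$ tracks, each with $|Z|\le D$, with the following property. Suppose $w=\alpha x\beta$, where $|\alpha|,|\beta|\le L$, $\alpha$ ends in $vv$, $\beta$ begins with $vv$, and $g(w)\ne\perp$. Then at least one of these holds:

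- **(a)** $g(w)$ is a listed word.
- **(b)** $|g(w)|\ge\binom m2$, where $m$ is the maximum number of disjoint occurrences of $v$ in $x$.
- **(c)** The factorization follows a listed track.

### A.2 THE PROBABILITY BOUND

**Lemma A.2.** *A $(v,D)$-trackable readout has decay rate $2^{-C(|v|+\log D)^2}$, where $C$ depends only on $p$.*

*Proof.* Write $s=|v|$, $\lambda=s+\log D$, and $\omega=p^s$. Given any past, the next $js$ tokens equal $v^j$ with probability at least $\omega^j$. Note that $|\Sigma|\le1/p$.

**Parameters.** Choose a positive integer $\ell=O_p(\lambda)$ such that, with

$$b=(\ell+2)s,\qquad \rho=\frac{\omega^2}{96\,b\log|\Sigma|},$$

we have $4D2^{-\ell}\le\rho$. Set

$$\kappa=\rho\,\omega^\ell,\qquad L=\Big\lfloor\frac{\kappa n}{2\ln D}\Big\rfloor,\qquad W=\Big\lfloor\frac{n}{6\log|\Sigma|}\Big\rfloor,\qquad J=\lfloor W/b\rfloor.$$

Both $\rho$ and $\kappa$ are at least $2^{-O_p(\lambda^2)}$. Assume $n\ge2^{C\lambda^2}$ with $C$ large. Then $1\le L\le W$ and $\omega^2J\ge4\rho n$, and every $m\ge2\rho n$ satisfies $\binom m2>n$. Also $D^L\le e^{\kappa n/2}\le2^{n/2}$.

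**Typical answers.** Let $Y_n$ consist of the $y\in\{0,1\}^n$ such that:

1. $y\ne g(w)$ whenever $|w|\le3W$;
2. $y$ is not a listed word for this $L$;
3. each $\ell$-bit word occurs in $y$ at most $2^{1-\ell}n$ times.

The first two conditions exclude at most $3\cdot2^{n/2}$ words. For uniform $y$, the number of occurrences of a given $\ell$-bit word has mean at most $2^{-\ell}n$ and changes by at most $\ell$ when one bit changes. By the bounded-differences inequality, the third condition excludes a fraction at most $2^\ell\exp(-2n4^{-\ell}/\ell^2)$.

Fix $y\in Y_n$ and a $p$-spread generator. For a track $(P,Z)$, call an integer *safe* if it is a cut of $y$ adjacent to $z^\ell$ for some $z\in Z$. Since $|z^\ell|\ge\ell$, at most $4D2^{-\ell}n\le\rho n$ integers are safe.

**The two ends.** Given $\mathcal F_t$, the window $R_{t+1:t+L}$ avoids $vv$ with probability at most

$$\theta=(1-\omega^2)^{\lfloor L/(2s)\rfloor}.$$

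The event $\tau=t+L$ implies $\tau>t$, and the latter event belongs to $\mathcal F_t$. Hence the probability that $\tau\ge L$ and the last $L$ tokens avoid $vv$ is at most $\sum_{t\ge0}\Pr[\tau>t]\,\theta=\theta\,\mathbb E\tau$. The first $L$ tokens avoid $vv$ with probability at most $\theta$.

**The middle.** Place $J$ consecutive slots of length $b$ within positions $W+1,\ldots,2W$. Call a slot a *hit* if it begins with $vv$, and *full* if it equals $v^{\ell+2}$. The number of hits stochastically dominates $\mathrm{Bin}(J,\omega^2)$. By the Chernoff bound, it is less than $2\rho n$ with probability at most $e^{-\rho n/2}$.

Suppose none of these exceptional events occurs and $g(R_{1:\tau})=y$. Condition 1 gives $\tau>3W$. The transcript therefore factors as $\alpha x\beta$ as in Definition A.1, with all slots inside $x$. Condition 2 rules out alternative (a), and the number of hits rules out (b). So the factorization follows a listed track $(P,Z)$ with some offset $a\in\{0,\ldots,n\}$.

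Give each hit the value $a+P(x_1)$, where $x_1$ is the prefix of $x$ ending after that slot's first $2s$ tokens. By (T1), these values are distinct, so at least $\rho n$ hits have unsafe values. By (T2), none of those slots is full.

Now fix the track, the offset $a$, and the length $|\alpha|$ in advance. Whether a slot is an unsafe hit is then determined once its first $2s$ tokens have appeared. Given the history at that moment, an unsafe hit becomes full with probability at least $\omega^\ell$. Conditioning successively at these moments, the probability that there are at least $\rho n$ unsafe hits and none is full is at most $(1-\omega^\ell)^{\rho n}\le e^{-\kappa n}$.

There are at most $D^L(n+1)L$ choices of the fixed data. Altogether,

$$\Pr[g(R_{1:\tau})=y]\le(1+\mathbb E\tau)\theta+e^{-\rho n/2}+L(n+1)e^{-\kappa n/2}.$$

Every exponential rate here and in the density bound is at least $2^{-O_p(\lambda^2)}$. Apart from $1+\mathbb E\tau$, all prefactors are $O(n^2)$. Increasing $C$ absorbs them and proves the lemma. □

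## B TWO-WAY READERS

Fix a $K$-state reader. A *rightward passage* of a nonempty word $z\in\Sigma^*$ is a computation that enters $z$ from the left, in any state, and first leaves it on the right. Let $E(z)$ be the set of exit states of these passages. Primes denote the mirror-image notions for leftward passages.

A passage of $az$ ends with a passage of $z$, so $E(az)\subseteq E(z)$. A passage of $zb$ begins with a passage of $z$, whose exit state determines the rest. Consequently,

$$|E(azb)|\le|E(z)|.\tag{2}$$

### B.1 SHORT WITNESSES

The next lemma uses the closed-set argument of Vardi (1989).

**Lemma B.1.** *Fix words $a,b$ and a set $S$ of states. In $axb$, start computations by crossing the right boundary of $a$ rightward in each state of $S$, and follow each until it leaves $axb$. Let $F(x)$ be the set of their exit states on the right. For every nonempty $x$, there is a nonempty $x'$ with $|x'|\le4^K$ and $F(x')\subseteq F(x)$.*

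*Proof.* Label each boundary by the set of (state, direction) pairs with which these computations cross it, including the starting crossings. There are at most $4^K$ labels. If $|x|>4^K$, two of the first $|x|$ boundaries of $x$ have the same label. Delete the letters between them and identify the two boundaries.

The remaining labelled crossings contain the starts. They are closed under taking one step inside the word, because every remaining cell retains its letter and both adjacent labels. Hence they contain every crossing of the new computations. The label at the right end is unchanged, so no new right exit appears. Repeat until the length is at most $4^K$. □

Apply the lemma with $a,b$ empty and $S$ the set of all states. The minimum of $|E(z)|$ over nonempty words is attained at length at most $4^K$, and the same holds for $|E'(z)|$. Concatenate two such words. By (2), the resulting word $u$ minimizes both quantities, and $|u|\le2\cdot4^K$. Write $E=E(u)$ and $E'=E'(u)$.

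### B.2 PASSAGES THAT CANNOT TURN BACK

**Lemma B.2.** *Let $x$ be any word and $q\in E$. In $uxu$, the computation that crosses the right boundary of the first $u$ rightward in state $q$ first leaves $uxu$ on the right. Its exit state $\pi_x(q)$ defines a permutation of $E$.*

*Proof.* We have $E(uxu)\subseteq E$, and minimality forces equality. Every rightward passage of $uxu$ first leaves the initial $u$ in a state of $E$. Thus $\pi_x$ is a partial map from $E$ onto $E$. Since $E$ is finite, it is total and bijective. □

Let $o_x(q)$ be the word printed by this computation. Since the computation stays inside $uxu$, it is the same in every context. Therefore

$$\pi_{xux'}=\pi_{x'}\circ\pi_x,\qquad o_{xux'}(q)=o_x(q)\,o_{x'}(\pi_x(q)).\tag{3}$$

Call $q\in E$ *active* if $o_x(q)$ is nonempty for some $x$. By (3), every $\pi_x$ maps inactive states to inactive states. Being a permutation, it also maps active states to active states.

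Each active $q$ has a witness $x$ of length at most $4^K$. To see this, modify the reader to halt whenever it would print a nonempty word. Apply Lemma B.1 to the modified reader with $a=b=u$ and $S=\{q\}$. By Lemma B.2, $F(x)$ is empty exactly when $o_x(q)$ is nonempty.

**Lemma B.3.** *There is a word $v=tu$ of length $2^{O(K)}$ such that $\pi_t$ and $\pi'_t$ are identities, and $o_t(q)$ and $o'_t(q)$ are nonempty for all active states in the respective directions.*

*Proof.* Start with $s$ empty. For each active $q\in E$ in turn, replace $s$ by $sux$, where $x$ is a short witness for $\pi_s(q)$. At the end, $o_s(q)$ is nonempty for every active $q$, and $|s|\le3K4^K$. Construct $s'$ symmetrically and put $s_0=sus'$. By (3) and preservation of activity, $s_0$ produces output from every active state in either direction.

The order $d$ of the pair $(\pi_{s_0},\pi'_{s_0})$ is at most the product of its cycle lengths. These lengths sum to at most $2K$, so $d\le4^K$. Define $t$ by $tu=(s_0u)^d$ and apply (3). □

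### B.3 PROOF OF THEOREM 3.3

We show that the reader is $(v,D)$-trackable with $D=2K|\Sigma|^4(K!)^2$.

Let $w=\alpha x\beta$ be as in Definition A.1. Consider its factor $X=u\,xt\,u$, formed by the last $u$ of $\alpha$, the word $x$, and the first $v$ of $\beta$. By Lemma B.2, each visit of the head to $X$ either stays within the copy of $u$ through which it entered or passes through all of $X$. Call a passage active if its state on first getting through that copy of $u$ is active.

**No active passage.** Every passage then prints nothing after getting through its first copy of $u$. The output is determined by $\alpha$, $\beta$, $\pi_{xt}$, and $\pi'_{xt}$. There are at most $|\Sigma|^{2L+2}(K!)^2\le D^L$ possibilities, giving alternative (a).

**An active rightward passage.** Let $q_0$ be its state on first leaving the initial $u$, and let $a$ be the number of bits printed by then. Define

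$$P(x'u)=|o_{x'}(q_0)|,\qquad Z=\{o_t(q):q\in E\text{ active}\},$$

with $P=0$ on other words. By (3), each further disjoint occurrence of $vv=tutu$ strictly increases $P$, proving (T1). If the prefix $x'u$ is followed by $v^\ell$, the passage next prints $o_t(\pi_{x'}(q_0))^\ell$. This word begins at cut $a+P(x'u)$, proving (T2).

**An active leftward passage.** Let $q_0$ be the state in which it leaves $X$, and let $a$ be the number of bits printed by then. The state $q_0$ is active. For a prefix $x'u$ of $x$, the passage first crosses the left boundary of that copy of $u$ in state $q=(\pi'_{x'})^{-1}(q_0)$. Define

$$P(x'u)=-|o'_{x'}(q)|,\qquad Z=\{o'_t(r):r\in E'\text{ active}\}.$$

Given $q_0$, this value depends only on the prefix, although the head arrives from the right. Property (T1) follows as before. If $v^\ell$ follows the prefix, then $o'_t(q)^\ell$ ends at cut $a+P(x'u)$, proving (T2).

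At most $2K$ tracks arise, each with $|Z|\le K$. Since $|v|+\log D=2^{O_p(K)}$, Lemma A.2 proves the theorem. □

## C POLYREGULAR READOUTS

### C.1 NORMAL FORM

Every polyregular function is computed by a program in *prenex form*: $k$ nested loops, each running forward or backward over all positions, around a loop-free kernel (Bojańczyk, 2018, Lemma 5.2). We need this only for inputs of length at least two. Any output after the loops can be assigned to the last iteration.

The word printed at an iteration is MSO-definable from the input and the loop indices. Indeed, working outward, the effect of a loop on the Boolean variables is defined by labelling positions with valuations and checking consecutive labels. The same labels define the valuation on entry to each iteration.

For $\mathbf i=(i_1,\ldots,i_k)$, let $w[\mathbf i]$ be $w$ with mark $j$ placed at position $i_j$. MSO-definable word languages are regular. Hence there are a finite monoid $M$, a morphism $\nu:(\Sigma\times2^{[k]})^*\to M$, and a map $\varphi:M\to\{0,1\}^*$ such that

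$$g(w)=\prod_{\mathbf i\in[|w|]^k}\varphi\big(\nu(w[\mathbf i])\big),\tag{4}$$

where the concatenation follows the loop order. Enlarge $M$ so that $\nu$ also records whether each mark occurs zero times, once, or more often. Call a tuple *productive* if its factor in (4) is nonempty.

### C.2 RELOCATING MARKS

Identify ordinary words with unmarked words, and let $S=\nu(\Sigma^+)$. The minimal ideal of a finite semigroup $S$ contains an idempotent $e$, and $H=eSe$ is a group with identity $e$ (Clifford & Preston, 1961). Choose $u\in\Sigma^+$ with $\nu(u)=e$. Inverses below are taken in $H$.

Call a marked word $X$ *framed* if it begins and ends with an unmarked $u$. Write $X^\circ$ for $X$ with its marks erased. For framed $X$, we have $\nu(X)=e\nu(X)e$ and $\nu(X^\circ)\in H$. Let

$$\Delta=\{\nu(X):X\text{ is framed and }\nu(X^\circ)=e\}.$$

If $X$ is framed and $h,h'\in H$ satisfy $h\nu(X^\circ)h'=e$, then $h\nu(X)h'\in\Delta$. To see this, attach unmarked framed words of values $h$ and $h'$.

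Choose a witness $X_d$ for each $d\in\Delta$, and set

$$U=u^{2k+2},\qquad v=U\Big(\prod_{d\in\Delta}X_d^\circ\Big)U.$$

Then $\nu(v)=e$, and every $d\in\Delta$ is the value of some marking of $v$.

**Lemma C.1 (Relocation).**

*(i) If $X$ is framed, its marks can be moved into any chosen occurrence of $v$ in $X^\circ$ without changing $\nu(X)$.*

*(ii) If $X=X_1X_2$ with both factors framed, the marks of $X_1$ and $X_2$ can be moved into the first and second of any two disjoint occurrences of $v$ in $X^\circ$, without changing $\nu(X)$.*

*Proof.* For (i), write $X^\circ=avb$. The elements $h_0=\nu(av)$ and $h_1=\nu(vb)$ lie in $H$ and have product $\nu(X^\circ)$. Mark $v$ to have value $h_0^{-1}\nu(X)h_1^{-1}\in\Delta$.

For (ii), write $X^\circ=avbvc$, and put $h_0=\nu(av)$, $h_1=\nu(vbv)$, $h_2=\nu(vc)$, and $\xi_i=\nu(X_i^\circ)$. These lie in $H$, and $h_0h_1h_2=\xi_1\xi_2$. Mark the two copies of $v$ to have values

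$$d_1=h_0^{-1}\nu(X_1)\xi_1^{-1}h_0,\qquad d_2=h_2\xi_2^{-1}\nu(X_2)h_2^{-1}.$$

Both belong to $\Delta$, and $h_0d_1h_1d_2h_2=\nu(X_1)\nu(X_2)$. Because $\nu$ records the marks, each copy receives exactly the required ones. □

### C.3 PROOF OF THEOREM 3.1

Let $w=\alpha x\beta$ be as in Definition A.1. Write $w=\hat\alpha\,(vxv)\,\hat\beta$, call $vxv$ the *body*, and let $h=\nu(vxv)\in H$.

A copy of $U$ lies immediately outside each end of the body, and $k$ marks cannot touch all its copies of $u$. So every $w[\mathbf i]$ factors as $AXB$, where $X$ is framed and contains the body. There are three cases.

**Case 1: No productive tuple marks the body.** By (4), $g(w)$ is determined by $(\hat\alpha,h,\hat\beta)$. This gives at most $|\Sigma|^{2L+2}|H|$ words for alternative (a).

**Case 2: Some productive tuple has body marks on both sides of an occurrence of $U$.** The word $U=(uu)^{k+1}$ contains an unmarked $uu$. Cutting in its middle writes $X=X_1X_2$, with both factors framed and both containing marks. By Lemma C.1(ii), each pair among $m$ disjoint occurrences of $v$ in $x$ yields a productive tuple that marks exactly those two occurrences. The tuples are distinct, giving alternative (b).

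**Case 3: Neither of the preceding cases holds.** Take a productive tuple that marks the body, with factorization $AXB$. Let $j$ be the least mark in $X$. Fix its outer indices $i_1,\ldots,i_{j-1}$, which lie in $A$ or $B$.

For an interval $I$ of the body, let $O(I)$ be the output produced with these outer indices while loop $j$ traverses $I$. In particular, $O(\text{body})$ is a factor of $g(w)$. Lemma C.1(i) leaves $A$ and $B$ unchanged, so

$$O(I)\text{ is nonempty for every occurrence }I\text{ of }v\text{ in the body}.\tag{5}$$

Define the *context* to be $(\hat\alpha,\hat\beta,h,j,i_1,\ldots,i_{j-1})$, recording positions relative to $\hat\alpha$ and $\hat\beta$. We claim two locality properties for words $b$ beginning with $v$.

*First, if $bvv$ is a prefix of the body, then the output $O(bv)$ of the prefix $bv$ depends only on $b$ and the context.* Since Case 2 fails, a productive tuple with $i_j$ in $bv$ has all its body marks in $bvU$. We may therefore restrict the product defining $O(bv)$ to tuples with this property. For each of them, the final $u$ of $bvv$ and the rest of the body are unmarked. The marked body consequently has value

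$$\nu(\text{marked }bvv)\;\nu(bvv)^{-1}h.$$

These values, and the order of the restricted tuples, depend only on $b$ and the context.

*Second, if $bvvv$ is a prefix of the body, the output of the middle copy of $v$ depends only on $\nu(bv)$ and the context.* A productive tuple with $i_j$ in that copy has all its body marks in the surrounding $UvU$. For every tuple so restricted, the marked body has value

$$\nu(bv)\;\nu(\text{marked }vvv)\;\nu(bv)^{-1}h.$$

The claim follows in the same way.

We now define one track per context. For $x_1=x'vv$, put $b=vx'$. Let $P(x_1)$ be the length of the first restricted product, with a positive sign if loop $j$ runs forward and a negative sign otherwise. Set $P=0$ on other words. Let $Z$ contain the nonempty words given by the second restricted product as $\nu(bv)$ ranges over $H$. Thus $|Z|\le|H|$.

Choose $a$ to be the cut of $g(w)$ at which $O(\text{body})$ begins if the loop runs forward, or ends if it runs backward. Property (T1) follows from (5). For (T2), suppose the body begins with $bv^{\ell+2}$. Copies $2,\ldots,\ell+1$ of this run of $v$ each have a neighbor on both sides. Since $\nu(bv^r)=\nu(bv)$ for $r\ge1$, they all produce the same word $z$, which is nonempty by (5). Their combined output $z^\ell$ is adjacent to cut $a+P(x_1)$. This is alternative (c).

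There are at most $|\Sigma|^{2L+2}|H|\,k(2L)^k$ contexts. Hence $g$ is $(v,D)$-trackable for a constant $D$, and Lemma A.2 applies. □

## D CONSTRUCTIONS

Fix distinct tokens $\mathbf0,\mathbf1\in\Sigma$ and use them to represent bits.

### D.1 PROOF OF PROPOSITION 3.2

The generator repeatedly intends the block $\mathbf{11}\,\mathbf0y_1\,\mathbf0y_2\cdots\mathbf0y_n$ and stops after the first uncorrupted block. The number of blocks is geometric with mean $(1-\varepsilon)^{-(2n+2)}$.

The reader moves to the right end and scans backward in pairs until it finds a pair beginning with $\mathbf1$. It then moves forward and prints the second bit of every later pair. Its output is $y$. □

### D.2 PROOF OF THEOREM 3.4

**Cells.** Fix a constant $\eta\in(0,1/3]$. Group the tokens into cells of a constant odd length $r$. A cell has value $1$ if most of its tokens are $\mathbf1$, and value $0$ otherwise. Since $\varepsilon<1/2$, we can choose $r$ so that intending $r$ copies of a bit gives the wrong cell value with probability at most $\eta$. A reader can move over cells at a constant-factor cost in states.

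**Codewords.** Given $B\ge3$, let $k=\lceil\log(B+1)\rceil$. A primitive polynomial of degree $k$ over $\mathbb F_2$ gives a binary sequence satisfying

$$c_t=a_1c_{t-1}\oplus\cdots\oplus a_kc_{t-k}$$

whose first $2^k-1$ windows of length $k$ are distinct (Golomb, 1967). For $b\in\{0,1\}$, let $C_b=(c_t\oplus b)_{t=1}^B$. The two codewords differ in every position.

**Reader.** The reader works in *attempts*. The first cell of an attempt determines a candidate $b$, and subsequent cells are checked against $C_b$. The first $k$ cells are checked directly by the finite control.

From then on, after each verified cell, the reader walks back over the last $k$ cells and returns. During the walk it computes the next expected bit and tests whether this window is the final window of $C_b$. Because the windows are distinct, the test succeeds exactly after $B$ verified cells. The reader then *accepts* $b$. After an acceptance or the first mismatch, a new attempt starts at the next cell.

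The control stores a phase, a counter bounded by $k$, and a constant number of bits. The recurrence and the two distinguished windows are part of its transition table. So it has $O(k)=O(\log B)$ states.

The accepted bits are interpreted as $0y_1\,0y_2\cdots0y_n\,1$. The reader prints each $y_i$ and halts on the terminating $1$, or on reaching the right endmarker. This costs another constant factor in states.

**Generator.** Feedback tells the generator where each attempt ends. To send $b$, it intends $C_b$ from the beginning of every attempt until an acceptance occurs. An attempt accepts $b$ with probability at least $(1-\eta)^B$. Accepting $1-b$ requires all $B$ cells to be wrong and has probability at most $\eta^B$. Attempts for a given bit are independent and identically distributed. The first acceptance is therefore wrong with probability at most

$$\Big(\frac{\eta}{1-\eta}\Big)^B\le2^{-B}.$$

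**Part (a).** Let $m=2n+1$, $B=\lceil\log(2mn)\rceil$, and $A=\lceil B(1-\eta)^{-B}\rceil$. The probability of no acceptance in $A$ attempts is at most $e^{-B}$. Hence all $m$ bits are correctly accepted within $T=mABr$ tokens, except with probability at most $m(2^{-B}+e^{-B})\le1/n$.

Truncate or pad the transcript to exactly $T$ tokens. On success, the reader halts before reaching the padding. Choose $\eta$ so that $2\log(1/(1-\eta))\le\gamma/2$. Then $T=O(n^{1+\gamma/2}\log^2n)\le n^{1+\gamma}$ for large $n$, and the reader has $O(\log\log n)$ states.

**Part (b).** Take $\eta=1/3$. A budget of $K$ states permits $B=2^{\Omega(K)}$. Stop after $2n+1$ acceptances. The expected length is at most $(2n+1)Br(1-\eta)^{-B}=O_K(n)$. The success probability is at least $(1-2^{-B})^{2n+1}\ge\exp(-6n2^{-B})$. □

## E DISCUSSION, LIMITATIONS, AND OPEN PROBLEMS

Our readout classes and the source paper's direct readouts are incomparable. Direct readout permits commitment times that depend arbitrarily on the clean input, and its bound holds for every answer at every length. Our readouts see only the transcript but may interpret it retrospectively. For them, both the exceptional answers and the dependence on length are necessary.

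The lower bounds are asymptotic and concern exact answers. They do not prevent a fixed parser from achieving a small fraction of wrong bits, and Theorem 3.4(b) shows that the decay can be extremely slow. The constructions use unrestricted generators, so they do not address the source paper's separate question of how many tokens a Transformer needs to compute NLF.

**Open Problem E.1.** Can a two-way reader with $O(\log\log n)$ states achieve reliable delivery with $O(n)$ tokens?
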